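# Comment: A Short Proof of the Kernel Approximation Bound for Dose Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

This comment revisits the theorem of Qian (2016) that kernel smoothing with bandwidth $\phi$ changes the value of a dose rule by $O(\phi)$. We read the kernel weight as a likelihood ratio for the standardized dose, after which the estimate takes one line. The doubly robust version follows by applying the same theorem to a residual. The argument gives the best constant. It also exposes a boundary term, absent from the original statement, that determines exactly when the $O(\phi)$ rate holds.

**Keywords:** Boundary bias; Individualized dose rule; Likelihood ratio

## 1. Introduction

Qian (2016) made a useful addition to the dose finding method of Chen, Zeng, and Kosorok (2016; hereafter, CZK). A continuously randomized dose almost never equals the dose that a rule recommends, so the rule has to be evaluated from patients who received nearby doses. CZK bounded the resulting error for the triangular kernel. Qian's Theorem 1 extends the bound to every density with a finite first absolute moment, and her Theorem 2 gives a doubly robust counterpart. Later work obtained second-order expansions under more smoothness (Kallus and Zhou 2018; Kallus and Uehara 2020) and studied smoothed rules as randomized policies (Krishnamurthy et al. 2020).

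The shortest earlier proof we know of is Qian's own. It turns the smoothed value into an integral over doses, changes variables, writes the true value as a matching integral, and compares the integrands. The doubly robust result then needs a three-term decomposition and a second estimate of the same kind. Here we multiply the Lipschitz inequality at the observed dose by the weight and take expectations, once for both theorems.

The ingredients are standard. Inverse probability weighting goes back to Horvitz and Thompson (1952), and the later papers cited above also view the kernel weight as an importance weight. Expressing doubly robust bias through the regression error follows the treatment of finitely many actions by Dudík, Langford, and Li (2011).

One qualification is necessary. If its constant is required not to depend on $\phi$, Qian's Theorem 1 is false for some rules that reach or approach an endpoint of the dose interval. We prove it under the coverage condition that its original proof uses implicitly, and in every other case in which it is true.

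## 2. Preliminaries

Let $\mathbf X\in\mathcal X$ be the covariates, $A$ the dose in a bounded interval $\mathcal A$, and $R$ an integrable reward of either sign. Write $p(a\mid\mathbf x)$ for the conditional density of $A$, set to zero outside $\mathcal A$, and $Q(\mathbf x,a)=E[R\mid \mathbf X=\mathbf x,A=a]$. Fix a probability density $g$ on $\mathbb R$ with
$$m\triangleq\int|u|\,g(u)\,du<\infty .$$

For a measurable individualized dose rule (IDR) $f:\mathcal X\to\mathcal A$ and $\phi>0$, put
$$U\triangleq\frac{A-f(\mathbf X)}{\phi},\qquad W\triangleq\frac{g(U)}{\phi\,p(A\mid\mathbf X)}.$$
The value, the smoothed value, and the boundary term are
$$\mathcal V(f)\triangleq E[Q(\mathbf X,f(\mathbf X))],\qquad \mathcal V_{g,\phi}(f)\triangleq E[WR],\qquad b_\phi(f)\triangleq E[(1-W)\,Q(\mathbf X,f(\mathbf X))].$$
Throughout, the expectations that define values are understood to be finite.

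We say that the kernel is *covered* if it puts its mass on doses that can be assigned, that is,
$$\int g(u)\,I\{p(f(\mathbf X)+\phi u\mid\mathbf X)>0\}\,du=1\quad\text{almost surely.}\tag{1}$$

### Theorem 1

Suppose that, for some $L\ge0$ with $E[L(\mathbf X)]<\infty$, almost surely
$$|Q(\mathbf X,a)-Q(\mathbf X,a')|\le L(\mathbf X)\,|a-a'|\quad\text{for all }a,a'\in\mathcal A.\tag{2}$$
Let $C_0=m\,E[L(\mathbf X)]$. Then every IDR $f$ and every $\phi>0$ satisfy
$$|\mathcal V_{g,\phi}(f)-\mathcal V(f)+b_\phi(f)|\le C_0\,\phi .\tag{3}$$
If (1) holds, then $b_\phi(f)=0$, and so $|\mathcal V_{g,\phi}(f)-\mathcal V(f)|\le C_0\phi$.

**Proof.** Given $\mathbf X$, the variable $U$ has density $q(u)=\phi\,p(f(\mathbf X)+\phi u\mid\mathbf X)$. Thus $W=g(U)/q(U)$, and
$$E[W\mid\mathbf X]=\int_{q>0}g(u)\,du\le1,\qquad E\big[\,W|U|\,\big|\,\mathbf X\big]=\int_{q>0}|u|\,g(u)\,du\le m .\tag{4}$$
By the first relation, $b_\phi(f)$ is finite, and it is zero under (1). Since $E[WR]=E[W\,Q(\mathbf X,A)]$, the left side of (3) is
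$$\big|E\big[W\{Q(\mathbf X,A)-Q(\mathbf X,f(\mathbf X))\}\big]\big|\;\le\;\phi\,E\big[L(\mathbf X)\,W|U|\big]\;\le\;C_0\,\phi .\qquad\blacksquare\tag{5}$$

### Remarks

1. The hypotheses for (3) are those of Qian's Theorem 1. Her condition (3) is our (2), with $L(\mathbf x)$ the least Lipschitz constant of $Q(\mathbf x,\cdot)$. Coverage enters her proof when an integral over the assignable doses is treated as carrying the whole mass of $g$. It holds, for example, if $p>0$ on $\mathcal A$, $g$ vanishes outside $[-1,1]$, and $f$ stays at least $\phi$ from the endpoints. Our proof does not use boundedness of $\mathcal A$, so it also applies when $\mathcal A=\mathbb R$ and $p>0$, where (1) is automatic.

2. Qian's conclusion is $|\mathcal V_{g,\phi}(f)-\mathcal V(f)|\le C\phi$. Her order of quantifiers literally allows $C$ to depend on $f$ and $\phi$. That version follows from (3), with any $C>C_0+|b_\phi(f)|/\phi$. The version needed as $\phi\to0$ asks for a common constant. By (3) and the triangle inequality, *a common $C$ exists for a given family of pairs $(f,\phi)$ if and only if $b_\phi(f)/\phi$ is bounded on that family.* Section 5 shows that this can fail.

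3. Kernels of unbounded support are included. Suppose $p>0$ on $\mathcal A$, and let $\delta(\mathbf X)>0$ be the distance from $f(\mathbf X)$ to the nearer endpoint. Markov's inequality and (4) give $0\le 1-E[W\mid\mathbf X]\le m\phi/\delta(\mathbf X)$. Hence, for all $\phi>0$,
$$|\mathcal V_{g,\phi}(f)-\mathcal V(f)|\le m\phi\,E\left[L(\mathbf X)+\frac{|Q(\mathbf X,f(\mathbf X))|}{\delta(\mathbf X)}\right].$$

## 3. Evaluating IDRs with a Reflected Kernel

This section, which neither theorem depends on, shows that a change of weight removes the boundary term for all IDRs. Kallus and Zhou (2018) noted the boundary bias and proposed renormalizing the kernel. We use reflection, a familiar device in density estimation (Schuster 1985), because it also works for one-sided kernels.

Translate $\mathcal A$ so that its endpoints are $0$ and $s$, and suppose that $p>0$ on $\mathcal A$. Let $\pi(t)$ be the distance from $t$ to $2s\mathbb Z$. This map sends $\mathbb R$ onto $[0,s]$, fixes every point of $\mathcal A$, and is 1-Lipschitz. If $Z$ has density $g$ and is independent of $\mathbf X$, then $\pi(f(\mathbf x)+\phi Z)$ has density
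$$k(a\mid\mathbf x)=\frac1\phi\sum_{j\in\mathbb Z}\left[g\Big(\frac{2js+a-f(\mathbf x)}{\phi}\Big)+g\Big(\frac{2js-a-f(\mathbf x)}{\phi}\Big)\right],\qquad 0<a<s.$$
The weight $W^*=k(A\mid\mathbf X)/p(A\mid\mathbf X)$ therefore satisfies $E[W^*\mid\mathbf X]=1$ and
$$E\big[\,W^*|U|\,\big|\,\mathbf X\big]=\phi^{-1}E\big[\,|\pi(f(\mathbf X)+\phi Z)-\pi(f(\mathbf X))|\,\big|\,\mathbf X\big]\le m.$$
Under (2), line (5) with $W^*$ in place of $W$ gives
$$|E[W^*R]-\mathcal V(f)|\le C_0\phi\quad\text{for every IDR } f \text{ and every }\phi>0.$$
When (1) holds, no mass is reflected and $W^*=W$ almost surely.

## 4. The Doubly Robust Value

Let $\tilde Q$ and $\tilde p>0$ be working models for $Q$ and $p$, and define
$$\mathcal V^D_{g,\phi}(f;\tilde Q,\tilde p)\triangleq E[\tilde Q(\mathbf X,f(\mathbf X))]+E\left[\frac{g(U)}{\phi\,\tilde p(\mathbf X,A)}\{R-\tilde Q(\mathbf X,A)\}\right].$$
Qian considered this quantity for the Epanechnikov kernel, adapting the estimator of Zhang et al. (2012). As her proof makes clear, the two parts of her Theorem 2 concern the cases $\tilde Q=Q$ and $\tilde p=p$.

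### Theorem 2

Let $f$ be an IDR and $\phi>0$.

(i) For every $\tilde p$, $\mathcal V^D_{g,\phi}(f;Q,\tilde p)=\mathcal V(f)$.

(ii) Suppose that (2) holds with $D=Q-\tilde Q$ in place of $Q$ and an integrable $L_D$ in place of $L$. Then
$$|\mathcal V^D_{g,\phi}(f;\tilde Q,p)-\mathcal V(f)+b^D_\phi(f)|\le m\,E[L_D(\mathbf X)]\,\phi,$$
where $b^D_\phi(f)=E[(1-W)\,D(\mathbf X,f(\mathbf X))]$ vanishes under (1).

**Proof.** For (i), as in the original proof, $R-Q(\mathbf X,A)$ has mean zero given $(\mathbf X,A)$. For (ii), consider the reward $R'=R-\tilde Q(\mathbf X,A)$. It is integrable because $|D(\mathbf X,A)|\le|D(\mathbf X,f(\mathbf X))|+L_D(\mathbf X)\operatorname{diam}\mathcal A$, and its regression function is $D$. By definition,
$$\mathcal V^D_{g,\phi}(f;\tilde Q,p)-\mathcal V(f)=E[WR']-E[D(\mathbf X,f(\mathbf X))].$$
Thus (ii) is Theorem 1 for the reward $R'$. $\blacksquare$

Qian imposes the Lipschitz condition on $\tilde Q$ explicitly, and on $Q$ through an appeal to her Theorem 1. Together these imply our hypothesis, with $L_D$ the sum of the two Lipschitz constants. Remarks 2 and 3 and Section 3 apply to $R'$ as they do to $R$.

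## 5. Examples

Four scenarios show that the constant is sharp and that the qualifications above are needed. In each, $X\sim\mathrm{Unif}(0,1)$ and $A\sim\mathrm{Unif}[-1,1]$ are independent, $R=Q(X,A)$, and $0<\phi\le1$. We take $g(u)=\frac34(1-u^2)_+$, so that $m=3/8$ and
$$\mathcal V_{g,\phi}(f)=E\int_{|f(X)+\phi u|\le1}Q(X,f(X)+\phi u)\,g(u)\,du .$$

**Table 1.** Exact approximation errors.

| Scenario | $Q(x,a)$ | $f(x)$ | $b_\phi(f)$ | $\mathcal V_{g,\phi}(f)-\mathcal V(f)$ |
|---|---|---|---|---|
| 1 | $\lvert a\rvert$ | $0$ | $0$ | $3\phi/8$ |
| 2 | $1$ | $1$ | $1/2$ | $-1/2$ |
| 3 | $1$ | $1-x^2$ | $2\sqrt\phi/7$ | $-2\sqrt\phi/7$ |
| 4 | $\lvert a\rvert^{1/2}$ | $0$ | $0$ | $4\sqrt\phi/7$ |

In Scenario 1, $L=1$ and the error is $m\phi$, so $C_0$ cannot be reduced.

Scenarios 2 and 3 satisfy every stated hypothesis of Qian's Theorem 1, with $L=0$, yet their errors are not $O(\phi)$. In Scenario 2, half of the kernel lies outside $\mathcal A$. In Scenario 3, the rule never recommends an endpoint. There we use $\int_t^1 g=\frac12-\frac34t+\frac14t^3$ for $0\le t\le1$ and put $x=\sqrt\phi\,y$ to find the lost mass:
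$$\sqrt\phi\int_0^1\Big(\frac12-\frac34y^2+\frac14y^6\Big)\,dy=\frac{2\sqrt\phi}{7}.$$

With $\tilde Q=0$ and $\tilde p=p$, the table also gives the doubly robust errors, so the boundary term is needed in Theorem 2(ii) as well. In Scenario 4 the error is $\sqrt\phi\int|u|^{1/2}g(u)\,du=4\sqrt\phi/7$. A Lipschitz condition on $\tilde Q$ alone therefore does not suffice, even under coverage.

## 6. Discussion

The proof of the main theorem consists of (4) and (5). Qian's proof was already short and rests on the same Lipschitz inequality and the same moment of $g$, so the saving for Theorem 1 alone is modest. It comes from doing the rescaling inside the weight. Only $g$ is integrated explicitly, and $Q$ is evaluated only at the observed and the recommended dose. Both lie in $\mathcal A$, which is why the boundary needs no separate argument.

The saving is larger for Theorem 2. The three-term decomposition and the second kernel estimate are no longer needed, any kernel with a finite first absolute moment is allowed, and smoothness is required only of $Q-\tilde Q$.
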